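# A Square-Root Barrier for Policies and Penalties in Stochastic Knapsack Problems with Four or More Resources

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balseiro and Brown used a penalized perfect information bound to show that a greedy policy for the stochastic knapsack problem with bounded data loses only a constant, however many items there are. They suggested that richer problems may need adaptive policies and state-dependent penalties. We study what these tools can achieve with a fixed number $d$ of resources and $n$ independent items whose values and sizes lie in $[1,2]$. For every fixed $d$ and $\varepsilon>0$, we construct a polynomial-time policy and a polynomial-time penalty whose gap is at most $\varepsilon\sqrt n$ for large $n$, with no nondegeneracy assumption. Our main result is that the exponent $1/2$ cannot be improved when $d\ge4$: for every $\delta>0$, it is PSPACE-hard to estimate the optimal value within $n^{1/2-\delta}$. Under standard complexity assumptions, therefore, no efficient policy attains that accuracy and no efficient penalty certifies it, even if every perfect information problem is solved exactly. The proof shows that the random fluctuations of four resources can simulate stochastic satisfiability. Whether the barrier holds for two or three resources remains open.

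*Subject classifications:* Dynamic programming, information relaxation duality, asymptotic optimality, stochastic knapsack problems, computational complexity.

## 1 Introduction

When a stochastic dynamic program (DP) is too large to solve, a heuristic policy is often judged by how its additive loss grows with the size of the problem. Fluid approximations typically lose on the order of $\sqrt n$ on problems with $n$ random items. Much effort has gone into finding policies, and bounds, that reduce this loss to a constant.

Balseiro and Brown (2016) achieve this for the stochastic knapsack problem. They reveal all item sizes in advance and charge a penalty for using this information, following Brown, Smith and Sun (2010) (BSS hereafter). With bounded data, the resulting upper bound exceeds the value of a greedy policy by a constant. Their policy follows a fixed order, and their penalty treats each item in isolation. They close by proposing adaptive policies and state-dependent penalties as the way toward more complicated problems.

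How far can this program go? We study the most direct extension of their model, in which items consume a fixed number $d$ of resources. All values and sizes lie in $[1,2]$, so there are no heavy tails or large items. With one resource, their gap on such instances is at most 6. We show the following.

(i) *Both proposed tools are needed.* Already with two resources, fixed orders can lose $\Omega(\sqrt n)$, and item-by-item penalties can leave slack $\Omega(\sqrt n)$.

(ii) *Together they reduce the gap to any multiple of $\sqrt n$.* For fixed $d$ and $\varepsilon$, we give an adaptive policy and a state-dependent penalty, both computable in polynomial time, whose gap is at most $\varepsilon\sqrt n$ for large $n$.

(iii) *With four resources, the exponent is final.* For fixed $d\ge4$ and $\delta>0$, estimating the optimal value within $n^{1/2-\delta}$ is PSPACE-hard. An efficient policy with this loss would give PSPACE = BPP. An efficient penalty with this slack would collapse the polynomial hierarchy.

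Result (iii) is our main contribution. It rules out bounded loss, and even loss $n^{0.49}$, in a problem with only four constraints. The problem has no arrivals, deadlines or precedence relations, and its objective is linear. A reduction therefore has no obvious place to store a formula and no obvious way to impose an order on decisions. We obtain both from the noise. The centered consumption of three resources performs a random walk, and choosing an item chooses the axis of the next step. Small adjustments to values and mean sizes make each item attractive only when the walk lies on a prescribed line. We arrange these lines into a network that the walk must traverse in order.

Section 1.1 reviews related work. Section 2 describes the model and gives (i), Section 3 gives (ii), and Section 4 gives (iii). Section 5 concludes. Proofs are in Appendix A.

### 1.1 Literature review

The stochastic knapsack problem is due to Dean et al. (2008), and its version with several resources to Dean et al. (2005). Most later work seeks multiplicative guarantees (Bhalgat et al., 2011; Li and Yuan, 2013; Ma, 2018; Barak and Talgam-Cohen, 2026). When capacity is proportional to $n$, even a $(1+\varepsilon)$-approximation permits a loss linear in $n$. We borrow from this literature the use of a constant number of batches and a dynamic program over their signatures (see also Fu et al., 2018).

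Bounded additive loss is known for several online allocation problems with finitely many request types (Arlotto and Gurvich, 2019; Bumpensanti and Wang, 2020; Vera et al., 2021). Degeneracy of the fluid problem is a recurring difficulty. Zhang (2026) studies its effect on regret under continuous random consumption, and Yan et al. (2025) use Gaussian approximations for degenerate restless bandits. Our penalty combines Lindeberg's replacement argument with the smoothing of a supersolution, as in Krylov (2000).

On the complexity side, Dean et al. (2005, 2008) show that several questions about exactly optimal adaptive policies are PSPACE-hard. Papadimitriou and Tsitsiklis (1999) prove PSPACE-hardness for restless bandits, and Moseley et al. (2026) prove hardness results for stochastic scheduling. Hardness of exact optimization does not preclude a bounded additive loss. Papadimitriou et al. (2021) prove that the optimal online matching policy is PSPACE-hard to approximate, using a growing number of resources and a prescribed arrival order. Like them, we start from a theorem of Condon et al. (1997). Martingales that move one coordinate at a time, and their connection to separately concave functions, go back to Aumann and Hart (1986). We are not aware of an earlier result showing that a polynomially growing additive loss is computationally unavoidable for a knapsack problem with a fixed number of resources and bounded items.

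## 2 Stochastic knapsack with several resources

There are $n$ items and $d$ resources, with capacity vector $\kappa\ge0$. Item $i$ has a deterministic value $v_i$ and a random size vector $s_i$. Size vectors are independent across items and have explicitly listed finite supports. All data are rational. Throughout, instances are *bounded*: $v_i\in[1,2]$ and $s_i\in[1,2]^d$.

The decision maker attempts items one at a time, each at most once, and learns $s_i$ after selecting $i$. If the total size attempted is at most $\kappa$ in every coordinate, she collects $v_i$. Otherwise the problem ends. She may also stop voluntarily. We write $V^\pi$ for the expected value of a non-anticipative policy $\pi$ and $V^*$ for the optimal value.

### 2.1 Penalized perfect information bound

Let $\mathbf a$ be a sequence of attempted items, all of which fit except possibly the last, and let $r(\mathbf a,\mathbf s)$ be the value collected. A penalty $\zeta(\mathbf a,\mathbf s)$ is *dual feasible* if its expectation is nonpositive under every non-anticipative policy. By weak duality (BSS), any such penalty gives

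$$V^*\le V^{\mathrm P}_\zeta:=\mathbb E\max_{\mathbf a}\{r(\mathbf a,\mathbf s)-\zeta(\mathbf a,\mathbf s)\}.$$

A policy is *efficient* if its decisions can be computed, possibly with randomization, in time polynomial in the length of the instance. A penalty is *efficient* if it can be evaluated in polynomial time and its absolute value is polynomially bounded. We do not require the maximization over $\mathbf a$ to be tractable.

### 2.2 Static policies and local penalties

A *static* policy attempts items in a fixed order. A *local* penalty has the form $\sum_{i\in\mathbf a}\zeta_i(s_i)$ with $\mathbb E\zeta_i(s_i)\le0$. For $d=1$ and $\kappa\ge2$, Proposition 3.2 of Balseiro and Brown (2016) gives a static policy and an upper bound, derived from a local penalty, that differ by at most 6 on bounded instances. Neither tool suffices with a second resource.

**Proposition 2.1.** *For $d=2$, there are arbitrarily large bounded instances on which:*

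*(i) every static policy has value at most $V^*-\Omega(\sqrt n)$;*

*and arbitrarily large bounded instances on which:*

*(ii) every local penalty has $V^{\mathrm P}_\zeta\ge V^*+\Omega(\sqrt n)$.*

A static policy cannot correct a random imbalance between the resources. A local penalty cannot stop the clairvoyant from avoiding that imbalance.

## 3 Adaptive policies and state-dependent penalties

Let $\mu_i=\mathbb Es_i$, $\xi_i=s_i-\mu_i$ and $\Sigma_i=\mathrm{Cov}(s_i)$. For a set $S$ of items, $v(S)$, $\mu(S)$, $\xi(S)$ and $\Sigma(S)$ denote sums over $S$. We replace the overflow rule by the Lipschitz payoff

$$u(S,z)=v(S)-2\max_k\big(\mu_k(S)+z_k-\kappa_k\big)^+,$$

where $z$ stands for the accumulated noise $\xi(S)$.

### 3.1 A batch policy

Fix a small rational $\theta\in(0,1)$. Partition the items into $J$ classes, possibly empty, so that covariance matrices in a class differ by at most $\theta^2$ in each entry. We can take $J$ to depend only on $d$ and $\theta$. Set

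$$b=\lceil\theta^2n/J\rceil,\qquad k_0=\lceil J/\theta^2\rceil .$$

Let $g$ be a standard normal vector in $\mathbb R^d$. Fix a finitely supported rational random vector $q$ that can be coupled with $g$ so that $\mathbb E|q-g|\le\theta/k_0$.

Round the entries of $v_i,\mu_i,\Sigma_i$ to multiples of $1/n$, and let $\tilde u$ be $u$ computed from the rounded data. For a set $B$, let $R_B$ be a rational matrix within $O(1)$ of $\Sigma(B)^{1/2}$ that depends only on the rounded covariance sum. Define

$$W(S,z)=\max\Big\{\max_{|T|\le Jb}\tilde u(S\cup T,z),\ \max_{|B|=b}\mathbb E\,W(S\cup B,z+R_Bq)\Big\},\tag{1}$$

where $T$ and $B$ are disjoint from $S$. In state $(S,\xi(S))$, the *batch policy* finds a maximizer in (1) and attempts its items. If the maximizer is a terminal set $T$, the policy then stops. It adapts at most $k_0$ times.

### 3.2 Penalized perfect information bound

The penalty must control decision makers who adapt after every item. Given a history of attempts, group the items of each class, in order of attempt, into batches of $b$. Let $S^\circ$ be the union of the complete batches, and let $r_j<b$ count the remaining attempted items of class $j$. Let $C_j$ be the average covariance in the last complete batch of class $j$. Before there is such a batch, use the covariance of any member of the class, or zero for an empty class. With $z$ the noise of all attempted items, set

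$$\Phi=\mathbb E\,W\big(S^\circ,\ z+\theta\sqrt n\,g+g'\big),\qquad g'\sim N\Big(0,\sum_j(b-r_j)C_j\Big),\tag{2}$$

where $g'$ is independent of $g$. In effect, the noise of a batch is charged when the batch is complete, and is then realized gradually by the next items of the same class. Writing $\Phi_t$ for (2) after $t$ attempts, the penalty is

$$\zeta=\sum_t\big(\Phi_t-\mathbb E[\Phi_t\mid\text{history before attempt }t,\ a_t]\big).\tag{3}$$

### 3.3 Performance analysis

**Theorem 3.1.** *Fix $d$ and $\varepsilon>0$. There are an efficient policy $\pi$, an efficient dual feasible penalty $\zeta$, and an integer $n_0$ such that every bounded instance with $d$ resources and $n\ge n_0$ items satisfies*

$$V^\pi\le V^*\le V^{\mathrm P}_\zeta\le V^\pi+\varepsilon\sqrt n.$$

The policy is the batch policy, and the penalty is (3) with the integrals evaluated numerically. The degree of the polynomial running time depends on $d$ and $\varepsilon$.

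## 4 The square-root barrier

**Theorem 4.1.** *Fix $d\ge4$ and $\delta\in(0,1/2)$. On bounded instances with $d$ resources, it is PSPACE-hard to compute $V^*$ within additive error $n^{1/2-\delta}$. This holds even if there are at most $n^\delta$ item types, and each size vector is either deterministic or takes two equally likely values that differ in one coordinate.*

**Corollary 4.2.** *Fix $d\ge4$ and $\delta\in(0,1/2)$, and consider all sufficiently large bounded instances with $d$ resources.*

*(i) **Policies.** If an efficient policy always satisfies $V^\pi\ge V^*-n^{1/2-\delta}$, then $\mathrm{PSPACE}=\mathrm{BPP}$.*

*(ii) **Penalties.** If an efficient dual feasible penalty always satisfies $V^{\mathrm P}_\zeta\le V^*+n^{1/2-\delta}$, then $\mathrm{PSPACE}=\mathrm{BPP}^{\mathrm{NP}}$, and the polynomial hierarchy collapses.*

We reduce from the following problem. A 3CNF formula has $m$ clauses and variables $x_1,\dots,x_N$, which are set in order. A player sets the odd variables, and fair coins set the even ones. Let OPT be the maximum expected number of satisfied clauses. Condon et al. (1997, Theorem 3.3) prove that, for some constant $\alpha<1$, it is PSPACE-hard to compute a number in $[\alpha\,\mathrm{OPT},\mathrm{OPT}]$.

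Since $\mathrm{OPT}\ge m/2$, repeating every clause a constant number of times shows that estimating OPT within $\pm1$ is also PSPACE-hard. We put $M=N+m$ and may assume that $M$ is large. We write $p(M)$ for a polynomial bound, which may change from line to line.

### 4.1 A controlled random walk

An instance of the *walk problem* has an integer $L\ge1$, a number $K>0$, a terminal reward $\psi:\mathbb R^3\to\mathbb R$, and finitely many move types. Type $\tau$ has an axis-parallel line $\ell_\tau$, a rate $a_\tau$, and an integer supply $n_\tau$. It can be used at most $n_\tau L^2$ times.

The walk starts at $z=0$. A move of type $\tau$ earns

$$\big(a_\tau-K\operatorname{dist}(z,\ell_\tau)^2\big)/L^2\tag{4}$$

and then changes $z$ by $\pm e_k/L$ with equal probabilities, where $e_k$ is the direction of $\ell_\tau$. The controller stops when she wishes and collects $\psi(z)$. Let $U$ be her optimal expected payoff.

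**The network.** Let $\Delta$ be a large integer. A *rail* is a line $\{z_2=z_3=r\Delta\}$, where the integer $r\ge0$ is the number of the rail. We use distinct, consecutively numbered rails:

- an entry rail $\mathcal D_j$ for each variable, with $\mathcal D_1$ numbered $0$;
- a coin rail $\mathcal C_j$ for each even variable;
- a literal rail $\mathcal T_{j,\beta}$ for each assignment $x_j=\beta$;
- a clause rail $\mathcal B_c$ for each clause.

A *connector* from rail $r$ to rail $r'$ with abscissa $x$ consists of two lines. Its first line is $\{z_1=x,\ z_3=r\Delta\}$, and its second is $\{z_1=x,\ z_2=r'\Delta\}$. It leads from the *port* $(x,r\Delta,r\Delta)$, through the *corner* $(x,r'\Delta,r\Delta)$, to the port $(x,r'\Delta,r'\Delta)$. We install these connectors:

- *one-way:* $\mathcal D_j\to\mathcal T_{j,\beta}$ for odd $j$; $\mathcal D_j\to\mathcal C_j$ and $\mathcal C_j\to\mathcal T_{j,\beta}$ for even $j$; and $\mathcal T_{j,\beta}\to\mathcal D_{j+1}$ for $j<N$;
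- *two-way:* $\mathcal T_{j,\beta}\to\mathcal B_c$ whenever $x_j=\beta$ satisfies clause $c$.

The abscissae are distinct multiples of $\Delta$ of size $O(M\Delta)$. The three ports on a coin rail are consecutive multiples, with the incoming port in the middle. Two lines of the network meet only at a port or a corner. We call these points *junctions*. Each lies on exactly two lines.

**Rewards.** Parametrize each line $\ell$ by its free coordinate $z_{k(\ell)}$, and give it a *legal interval* $I_\ell$. On a coin rail, $I_\ell$ is the segment between the outgoing ports. On the first line of a one-way connector, it is the half-line that ends at the corner and contains the port. On all other lines, $I_\ell=\mathbb R$.

Let $\chi(t)=((1-t^2)^+)^4$. Let $\chi_\ell(z)$ be the product of $\chi(z_k-\ell_k)$ over the two coordinates $k$ that are fixed on $\ell$, where $\ell_k$ is the fixed value. Set

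$$\psi(z)=-\sum_\ell\chi_\ell(z)\operatorname{dist}(z_{k(\ell)},I_\ell)^3.\tag{5}$$

Every line has an *ordinary* move type with a large supply. Its rate is $0$, except on clause rails, where it is $-\lambda$ with $\lambda=200m/\Delta^2$. Each clause rail also has a *bonus* type with supply $1$ and rate $1-\lambda$.

**Proposition 4.3.** *The integers $\Delta$ and $K$ and the ordinary supplies can be chosen as polynomials in $M$ so that $|U-\mathrm{OPT}|\le1/4$ for every $L\ge1$.*

Although the walk has no drift, it can reach a chosen point of a line with high probability, by accepting a small chance of ending far away in the other direction. This gamble is unprofitable when the far end is illegal. One-way connectors therefore cannot be reversed, and the coin rails cannot be biased. The bonus supplies record which clauses have already paid.

### 4.2 From the walk to the knapsack

A knapsack pays only for totals, whereas (4) depends on the position at which a move is made. Two martingale identities remove this dependence. Let

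$$P(z)=z_1^2z_2^2+z_2^2z_3^2+z_3^2z_1^2.$$

A move along axis $k$ raises $P$ in expectation by $\sum_{i\ne k}z_i^2/L^2$, which is the quadratic part of the squared distance in (4). For the linear part, let $\bar\ell_\tau$ be the point of $\ell_\tau$ whose free coordinate is zero. Let $Z$ be the final position, and let $Q=L^{-2}\sum\bar\ell_\tau$, summed over the moves made. Since the position is a martingale,

$$\mathbb E\langle Q,Z\rangle=L^{-2}\,\mathbb E\sum_t\langle\bar\ell_{\tau_t},z_{t-1}\rangle .$$

The expected payoff of any walk strategy is therefore

$$\mathbb E\Big[L^{-2}\sum(a_\tau-K|\bar\ell_\tau|^2)+2K\langle Q,Z\rangle+\psi(Z)-KP(Z)\Big].\tag{6}$$

Deterministic filler items can implement a concave terminal reward, but $\psi-KP$ is not concave. We subtract $A|z|^2$ for a large $A$. In expectation this costs $A/L^2$ per move, which we refund through the item values. The same quadratic produces the term $2K\langle Q,Z\rangle$ if each move is given a tiny drift.

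Concretely, the proof constructs a concave function $G$, constants $c_\tau$, and integers $A,\Lambda,T$. There are four resources, numbered $0$ to $3$, each with capacity $3T/2$. Every item uses exactly $3/2$ of resource $0$. The remaining data are as follows, with $\mathbf 1=(1,1,1)$.

| Item | Copies | Value | Size in resources 1–3 |
|---|---|---|---|
| Walk item $\tau$ | $n_\tau L^2$ | $\frac32+\frac{c_\tau}{\Lambda L}$ | $\frac32\mathbf 1+\frac14\big(\pm e_{k(\ell_\tau)}-\frac{K}{AL}\bar\ell_\tau\big)$ |
| Filler $w$ | $T$ | $\frac32+\frac{L\,G(w)}{\Lambda T}$ | $\frac32\mathbf 1-\frac{L}{4T}w$ |

The labels $w$ range over a grid in $\mathbb R^3$ that does not depend on $L$.

**Proposition 4.4.** *For large $M$ and every $L\ge1$, these parameters can be chosen in time polynomial in $M$ and $L$ so that the instance is bounded, has at most $p(M)$ item types, and satisfies $L^2\le n\le p(M)L^2$, $\Lambda\le p(M)$, and*

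$$\Big|\frac{\Lambda}{L}\Big(V^*-\frac{3T}{2}\Big)-U\Big|\le\frac14+\frac{\Lambda}{L}.$$

Thus one clause is worth $L/\Lambda$, which is at least $\sqrt n/p(M)$. Taking $L$ to be a large power of $M$ gives Theorem 4.1.

## 5 Conclusion

For bounded stochastic knapsack problems with a fixed number of resources, adaptivity and state-dependent penalties reduce the gap to any prescribed multiple of $\sqrt n$. With four or more resources, and under standard complexity assumptions, no efficient policy or penalty reduces the exponent. The constant gap of Balseiro and Brown thus cannot be extended to these problems by a better choice of efficient penalty.

The barrier is a worst-case statement, and the number of item types in our instances grows, although slowly. It does not preclude bounded loss for a fixed set of types or under a nondegeneracy assumption. We also leave the best exponent open for $d=2$ and $d=3$. Our construction spends one resource on counting items and uses the other three to keep the lines of the network from crossing.

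## A Proofs

### A.1 Proof of Proposition 2.1

Call an item *random* if its size is $(1,2)$ or $(2,1)$ with equal probabilities.

*Part (i).* Take $2k$ random items of value 2, and $2k$ deterministic items of value 1 for each of the two shapes. Let $\kappa=(6k,6k)$. At most $4k$ items fit. Attempting all random items and then pairing each with the opposite shape gives $V^*=6k$.

Consider the first $4k$ items of a fixed order. If fewer than $k$ are random, the value is at most $5k$. Otherwise, their total first coordinate is a shifted binomial with at least $k$ trials. For some constant $c>0$, it differs from $6k$ by at least $c\sqrt k$ with probability at least $1/2$. One resource is then exceeded by $c\sqrt k$, and at least $c\sqrt k/2$ of these items do not fit.

*Part (ii).* Take $4k$ random items of value 1 and $\kappa=(3k,3k)$. The items are identical, so the same argument gives $V^*\le2k-\Omega(\sqrt k)$.

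If each shape occurs at least $k$ times, let the clairvoyant select $k$ items of each shape uniformly at random. Otherwise let her select none. By the symmetry that exchanges the shapes, selection of item $i$ is independent of $s_i$. The expected local penalty is therefore nonpositive, and $V_\zeta^{\mathrm P}\ge2k-o(1)$. ∎

### A.2 Proof of Theorem 3.1

Here $C$ denotes constants that depend only on $d$, and $n$ is large in terms of $d$ and $\theta$.

**Step 1: the payoff $u$.** Suppose the items of $S$ are attempted in any order, and their total size exceeds capacity by at most $e\ge0$ in each coordinate. Removing the last $\lceil e\rceil$ items leaves a set that fits. Hence the value collected is at least $u(S,\xi(S))-2$. Conversely, if all items of $S$ but possibly the last fit, the excess is at most 2. The value collected is then at most $u(S,\xi(S))+4$. Also $|u-\tilde u|\le3$.

**Step 2: computing $W$.** The rounded covariance sum of $B$, taken to be symmetric, is within $d$ of $\Sigma(B)$ in operator norm. We add $dI$ and take $R_B$ to be a rational approximation of the square root. The inequality $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$ for positive semidefinite matrices gives $\|R_B-\Sigma(B)^{1/2}\|\le C$.

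A strategy in (1) is a tree with at most $k_0+1$ levels and constant branching. Each node carries a set of items, and sets on a common root-to-leaf path are disjoint. Its *signature* lists, for each node, the cardinality and the rounded sums of values, means and covariances. The signature determines the strategy's value and whether the cardinality constraints hold.

There are constantly many tree shapes and polynomially many signatures. Each item can be placed in only constantly many collections of nodes. Processing the items one at a time therefore lists all attainable signatures, with witnesses, in polynomial time. This computes $W$ and a maximizer in (1).

**Step 3: batch noise.** By induction, $W(S,\cdot)$ is 2-Lipschitz. Let $|B|=b$ and $g_B\sim N(0,\Sigma(B))$. By Lemma A.1(ii) and the choice of $q$, for every 2-Lipschitz $f$ the three numbers

$$\mathbb Ef(\xi(B)),\qquad \mathbb Ef(g_B),\qquad \mathbb Ef(R_Bq)$$

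differ by at most $e_0:=C(\theta\sqrt b/k_0+b^{1/3})$. Note that $k_0e_0\le C\theta\sqrt n$ and $\sqrt{Jb}\le2\theta\sqrt n$.

**Step 4: the policy.** For the analysis, let the policy continue to draw sizes after an overflow. Each batch lowers the expectation of $W(S,\xi(S))$ by at most $e_0$. The noise of the terminal set changes the expected payoff by at most $C\sqrt{Jb}$. With Step 1,

$$V^\pi\ge W(\varnothing,0)-C\theta\sqrt n.\tag{7}$$

**Step 5: the penalty.** Suppose an item $i$ of class $j$ is attempted. We update (2) in two stages.

First, $z$ increases by $\xi_i$ and $r_j$ increases by one. This replaces an $N(0,C_j)$ summand of $g'$ by $\xi_i$. Lemma A.1(i), with $h=\theta\sqrt n$ and $\eta=\theta^2$, bounds the expected change by $C(\theta/\sqrt n+1/(\theta^2n))$.

Second, if $r_j$ has reached $b$, the completed batch $B$ joins $S^\circ$ and an independent copy of $g_B$ is added to $g'$. By (1) and Step 3,

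$$\mathbb EW(S^\circ\cup B,x+g_B)\le W(S^\circ,x)+e_0\quad\text{for every }x.$$

So this stage raises $\Phi$ by at most $e_0$, and it occurs at most $k_0$ times. Along every history, therefore,

$$\sum_t\big(\mathbb E[\Phi_t\mid\text{history before attempt }t,\ a_t]-\Phi_{t-1}\big)\le C\theta\sqrt n.$$

The Gaussian vector in (2) has expected norm at most $C\theta\sqrt n$. Hence $\Phi_0\le W(\varnothing,0)+C\theta\sqrt n$. At the end of a sequence with attempted set $S$, at most $Jb$ items of $S$ lie outside $S^\circ$. The first option in (1) then gives $\Phi\ge\tilde u(S,\xi(S))-C\theta\sqrt n$. Using Step 1 and telescoping (3), we obtain

$$r(\mathbf a,\mathbf s)-\zeta(\mathbf a,\mathbf s)\le W(\varnothing,0)+C\theta\sqrt n\quad\text{for all }\mathbf a,\mathbf s.\tag{8}$$

**Step 6: computing the penalty.** The expectation in (2) is a Gaussian integral of a Lipschitz function in fixed dimension. A grid evaluates it within $1/n$ in polynomial time. We use these approximate values in both terms of (3), and compute the conditional expectation exactly over the finite support of the size. The penalty remains a sum of martingale differences, so it is dual feasible. It is polynomially bounded, and (8) changes by at most 2.

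Combining (7) and (8) and choosing $\theta$ small proves the theorem. ∎

### A.3 Proof of Proposition 4.3

Let $1/\gamma$ be a large integer multiple of $M^2$. Let $\Delta$ be a large integer multiple of $M^3$, so that

$$\epsilon_1:=200m/\Delta\le1/16,\qquad \lambda m(1+1/\gamma)\le1/8.$$

Let $D=O(M\Delta)$ be an integer bound on the distances among the junctions and the origin. We choose the supplies in Step 1 and $K$ in Step 4.

We use one geometric fact repeatedly. All fixed coordinates are multiples of $\Delta$. So if $\chi_\ell(z)$ and $\chi_{\ell'}(z)$ are both nonzero for distinct lines, then the lines meet at a junction, and $z$ is within 1 of it in every coordinate.

**Step 1: the lower bound.** All junctions lie in the legal intervals of their lines. It follows that $\psi$ vanishes on the legal part of every line.

To *transfer* along a line to a target at distance at most $D$, make ordinary moves until the walk hits either the target or the point at distance $D/\gamma$ from the target on the starting side. In the latter case, declare failure and stop. By gambler's ruin, failure has probability at most $\gamma$, and the expected number of moves is at most $D^2L^2/\gamma$.

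Follow an optimal strategy for the formula, crossing the network by transfers. On a coin rail, walk from the middle port until an outgoing port is reached. This is a fair coin flip and takes $\Delta^2L^2$ moves in expectation.

On reaching $\mathcal T_{j,\beta}$, visit each newly satisfied clause $c$ as follows.

1. Cross to $\mathcal B_c$ and make all $L^2$ bonus moves. The resulting displacement has second moment 1.
2. Make ordinary moves until the walk returns to the port or is at distance at least $1/\gamma$ from it. The latter is a failure and has probability at most $\gamma$. The expected number of these moves is at most $L^2/\gamma$.
3. Cross back to the literal rail.

The strategy uses $O(M)$ transfers and stays on legal parts of the lines. With unlimited supplies it would make $O(MD^2L^2/\gamma)$ ordinary moves in expectation. Take each ordinary supply to be a large multiple of $MD^2/\gamma^2$. By Markov's inequality, a supply runs out with probability at most $\gamma$. We treat this as a failure too, and stop.

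The total failure probability is $O(M\gamma)$. Without failure, the bonuses pay one unit for each satisfied clause. The expected fees on clause rails are at most $\lambda m(1+1/\gamma)$. Hence $U\ge\mathrm{OPT}-O(mM\gamma)-1/8\ge\mathrm{OPT}-1/4$.

**Step 2: values on the network.** Let $y\in[0,1]^m$ be the vector of unused fractions of the bonus supplies. Put $W_{N+1}=0$ and

$$W_{j,\beta}(y)=\sum_{c\text{ satisfied by }x_j=\beta}y_c+W_{j+1}(y'),$$

where $y'$ is $y$ with those coordinates set to zero. Let $W_j$ be the maximum of $W_{j,0}$ and $W_{j,1}$ for odd $j$, and their average for even $j$.

Then $W_1(\mathbf 1)=\mathrm{OPT}$. By induction, these functions take values in $[0,m]$ and are nondecreasing and 1-Lipschitz in each $y_c$. In particular, $W_{j,\beta}\ge W_{j+1}$. Moreover, $W_{j,\beta}-y_c$ is nonnegative and does not depend on $y_c$ when $x_j=\beta$ satisfies $c$.

Define a function $\varphi_\ell(t;y)$ on each line.

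- On $\mathcal D_j$ it equals $W_j$, and on $\mathcal T_{j,\beta}$ it equals $W_{j,\beta}$.
- On $\mathcal C_j$ it is affine, with value $W_{j,\beta}$ at the port leading to $\mathcal T_{j,\beta}$. Its value at the middle port is then $W_j$.
- On $\mathcal B_c$ it equals $y_c+\sum\chi((t-x_{j,\beta})/\Delta)(W_{j,\beta}-y_c)$, summed over the ports $x_{j,\beta}$ of that rail.
- On the second line of a connector it is constant, equal to the value at the destination port. On the first line it is affine, joining the value at the origin port to this constant at the corner.

These functions agree at each junction $o$, where their common value $\varphi(o)$ is nonnegative. They are $\epsilon_1$-Lipschitz. Their second derivatives are zero, except on clause rails, where they are at most $\lambda$.

On a two-way connector, the functions are constant. On the first line of a one-way connector, the value is nonincreasing toward the corner. Thus $\varphi_\ell\ge0$ on $I_\ell$ in all cases. Since $s^3-\epsilon_1s\ge-\epsilon_1$ for $s\ge0$,

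$$\varphi_\ell(t;y)+\operatorname{dist}(t,I_\ell)^3\ge-\epsilon_1\quad\text{for all }t.\tag{9}$$

**Step 3: extension to $\mathbb R^3$.** For a junction $o$, let $\chi_o(z)=\prod_k\chi(z_k-o_k)$. Set

$$\Phi(z;y)=\sum_\ell\chi_\ell(z)\varphi_\ell(z_{k(\ell)};y)-\sum_o\chi_o(z)\varphi(o;y).$$

On a line $\ell$, the contribution of each line crossing it cancels the corresponding junction term. So $\Phi$ restricts to $\varphi_\ell$. The function $\Phi$ is $C^3$ in $z$, and its derivatives up to order three are at most $p(M)(1+|z|)$, uniformly in $y$.

We claim that

$$\Phi\ge\psi-2\epsilon_1.\tag{10}$$

If every $\chi_o(z)$ vanishes, at most one line contributes, and (9) gives the claim. Otherwise, exactly one junction $o$ and its two lines $\ell,\ell'$ contribute. Both line functions are then at least $\varphi(o)-\epsilon_1$, while $\psi\le0$. Hence

$$\Phi-\psi\ge(\chi_\ell+\chi_{\ell'}-\chi_o)\varphi(o)-2\epsilon_1\ge-2\epsilon_1,$$

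because $\chi_\ell\ge\chi_o$.

**Step 4: the upper bound.** Consider any move associated with a line $\ell$ of direction $e_k$, made from any point $z$. Put $s=\operatorname{dist}(z,\ell)$.

With $y$ fixed, the expected change of $\Phi$ is $\partial_k^2\Phi(z';y)/(2L^2)$ for some $z'$ between $z-e_k/L$ and $z+e_k/L$. Compare $z'$ with its projection onto $\ell$, which is at distance $s$. The expected change is at most

$$\big(\lambda\mathbb 1\{\ell\text{ is a clause rail}\}+p(M)(1+|z|)s\big)/L^2.$$

A bonus move on $\mathcal B_c$ also lowers $y_c$ by $L^{-2}$, and we apply this change first. The function $\Phi$ depends linearly on the numbers $W_j$, $W_{j,\beta}$ and $y_{c'}$, each of which changes by at most $L^{-2}$. The resulting decrease of $\Phi$ therefore has gradient at most $p(M)(1+|z|)/L^2$. On $\mathcal B_c$, the decrease equals exactly $L^{-2}$. At $z$, it is thus at least $(1-p(M)(1+|z|)s)/L^2$.

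Adding the reward (4), we find that for every move the reward plus the expected change of $\Phi$ is at most

$$\frac{p(M)(1+|z|)s-Ks^2}{L^2}\le\frac{p(M)^2(1+|z|)^2}{4KL^2}.$$

Let $\bar n=\sum_\tau n_\tau$. There are at most $\bar nL^2$ moves, and $\mathbb E|z_t|^2\le\bar n$ at every time $t$. Neither $\bar n$ nor $p(M)$ depends on $K$ or $L$. A polynomially large $K$ therefore makes the expected sum of these errors at most $1/8$. With (10),

$$U\le\Phi(0;\mathbf 1)+2\epsilon_1+1/8\le\mathrm{OPT}+1/4.\qquad∎$$

### A.4 Proof of Proposition 4.4

**Step 1: parameters.** Let $\bar n=\sum_\tau n_\tau$, $\rho=M\bar n+3$, and $\Psi=\psi-KP$. The function $\Psi$ is $C^2$ and piecewise polynomial, with $\Psi(0)=0$. Its first and second derivatives are at most $p(M)$ on the cube $[-\rho,\rho]^3$. Everywhere, $|\Psi(z)|\le p(M)(1+|z|^4)$. For every walk strategy, $\|Q\|_1\le\bar n\max_\tau\|\bar\ell_\tau\|_1\le p(M)$.

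Choose a polynomially large integer $A$ such that $\Psi-A|z|^2$ is concave on the cube and $K\bar n\max_\tau\|\bar\ell_\tau\|_1\le A$. Step 2 imposes one more polynomial lower bound on $A$.

Let the integer $H\le p(M)$ bound the absolute partial derivatives of $\Psi-A|z|^2$ on the cube. Let $G_0$ be the infimum of the tangent planes of this function at points of the cube. Then $G_0$ is concave on $\mathbb R^3$ and agrees with $\Psi-A|z|^2$ on the cube. Define

$$G(z)=G_0(z)-H\langle\mathbf 1,z\rangle,\qquad c_\tau=a_\tau-K|\bar\ell_\tau|^2+A-\frac{HK}{A}\langle\mathbf 1,\bar\ell_\tau\rangle.$$

The function $G$ is concave, $G(0)=0$, and its slopes in each coordinate lie in $[-2H,0]$.

Set $\Lambda=24H+\lceil2\max_\tau|c_\tau|\rceil$ and $T=T_0L^2$. Here $T_0\ge2\rho\bar n$ is a polynomially large integer, fixed in Step 4. The filler labels are the points of the cube whose coordinates are multiples of $1/T_0$. All values and sizes then lie in $[1,2]$, and the stated bounds on $n$, $\Lambda$ and the number of types hold.

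**Step 2: comparison with the walk.** For a collection of moves, define

$$X=Z-\frac KAQ,\qquad Y=L^{-2}\sum c_\tau+G(X).$$

We claim that under every walk strategy, $\mathbb EY$ is within $1/8$ of the expected walk payoff.

Let $\nu$ be the number of moves. Then $\mathbb EZ=0$ and $\mathbb E|Z|^2=\mathbb E\nu/L^2$, so

$$\mathbb EY=\mathbb E\Big[L^{-2}\sum(a_\tau-K|\bar\ell_\tau|^2)+A|Z|^2+G_0(X)\Big].$$

By (6), it suffices to bound the expectation of

$$\big|A|Z|^2+G_0(X)-2K\langle Q,Z\rangle-\Psi(Z)\big|.\tag{11}$$

Call the outcome *typical* if $\|Z\|_\infty\le\rho-3$. In that case $\|X\|_\infty\le\rho-2$, and (11) equals

$$\big|\Psi(X)-\Psi(Z)-K^2|Q|^2/A\big|.$$

This is at most $p(M)/A$, with a polynomial that does not depend on $A$. We take $A$ large enough to make it at most $1/16$.

For other outcomes, (11) is at most $p(M)(1+|Z|^4)$. Azuma's inequality gives $\mathbb P(\|Z\|_\infty>t)\le6e^{-t^2/(2\bar n)}$. Hence

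$$\mathbb E\big[(1+|Z|^4)\mathbb 1\{\text{not typical}\}\big]\le p(M)e^{-M/2}.\tag{12}$$

This proves the claim for large $M$.

**Step 3: the upper bound.** Consider any set of items that fits. Suppose it contains $\nu$ walk items and $f$ fillers. Define $X$ and $Y$ from its walk items, and put

$$\sigma=T-\nu-f,\qquad \bar w=\frac1T\sum_{\text{fillers}}w.$$

Resource 0 gives $\sigma\ge0$. Resources 1–3 give $\bar w\ge X-(6\sigma/L)\mathbf 1$. By concavity, $G(0)=0$, and the slope bounds,

$$\frac1T\sum_{\text{fillers}}G(w)\le G(\bar w)\le G(X)+\frac{36H\sigma}{L}.$$

The value of the set is therefore at most

$$\frac32(T-\sigma)+\frac L\Lambda Y+\frac{36H\sigma}{\Lambda}\le\frac{3T}2+\frac L\Lambda Y.$$

Now take any knapsack policy, and apply this inequality to the items it inserts successfully. If a walk item overflows, including it changes $LY/\Lambda$ by at most $(|c_\tau|+4H)/\Lambda\le1$. Fillers reveal no information, so the *attempted* walk items form a non-anticipative walk strategy. Step 2 gives

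$$V^*\le\frac{3T}2+\frac L\Lambda\Big(U+\frac18\Big)+1.$$

**Step 4: the lower bound.** Attempt walk items according to an optimal walk strategy. They all fit, since $2\nu\le3T/2$.

If the outcome is typical, round $XT/(T-\nu)$ up, coordinate by coordinate, to a label $w$. Such a label exists because $2\rho\bar n\le T_0$. Insert $T-\nu$ copies of filler $w$. They all fit, and the total value is

$$\frac{3T}2+\frac L\Lambda\Big(L^{-2}\sum c_\tau+\Big(1-\frac\nu T\Big)G(w)\Big).$$

We have $\|w-X\|_\infty\le(1+2\rho\bar n)/T_0$, $\nu/T\le\bar n/T_0$, and $|G(w)|\le6H\rho$. For polynomially large $T_0$, the value is thus at least $3T/2+(L/\Lambda)(Y-1/16)$.

If the outcome is not typical, insert copies of filler $0$ for as long as they fit. The total number of inserted items is at least $T-L\|X\|_\infty/6-1$. The value is then at least

$$\frac{3T}2+\frac L\Lambda\big(Y-p(M)(1+|Z|)\big).$$

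By (12), these outcomes add at most $1/16$ to the expected loss inside the parentheses when $M$ is large. With Step 2, $V^*\ge3T/2+(L/\Lambda)(U-1/4)$. ∎

### A.5 Proofs of Theorem 4.1 and Corollary 4.2

Let $d=4$, and suppose $|\hat V-V^*|\le n^{1/2-\delta}$. By Propositions 4.3 and 4.4,

$$\Big|\frac\Lambda L\Big(\hat V-\frac{3T}2\Big)-\mathrm{OPT}\Big|\le\frac12+\frac{\Lambda(1+n^{1/2-\delta})}{L}\le\frac12+p(M)L^{-2\delta}.$$

Take $L=\lceil(2p(M))^{1/\delta}\rceil$, with $p(M)$ also bounding the number of item types. The right side is then at most 1, and there are at most $n^\delta$ types. For fixed $\delta$, the construction takes time polynomial in $M$. For $d>4$, add resources with capacity $n$ of which every item uses one unit. This proves the theorem.

For part (i) of the corollary, simulate the policy on these instances. Its reward lies in $[0,2n]$, so polynomially many runs estimate $V^\pi$ within 1 with high probability. For large $n$, this estimates $V^*$ within $n^{1/2-\delta/2}$, which is PSPACE-hard by the theorem.

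For part (ii), sample the sizes and solve each penalized perfect information problem by binary search with an NP oracle. The optimal values are polynomially bounded, so polynomially many samples estimate $V^{\mathrm P}_\zeta$ within 1 with high probability. Weak duality and the hypothesis again give an estimate of $V^*$ within $n^{1/2-\delta/2}$. Hence $\mathrm{PSPACE}\subseteq\mathrm{BPP}^{\mathrm{NP}}$, a class contained in the third level of the polynomial hierarchy. ∎

### A.6 Auxiliary results

The following is Lindeberg's standard estimate. Its constants depend only on $d$.

**Lemma A.1.** *Let $f:\mathbb R^d\to\mathbb R$ be 2-Lipschitz, and let $f_h(x)=\mathbb Ef(x+hg)$.*

*(i) Suppose $\xi$ and $\xi'$ have mean zero, third absolute moments at most $C$, and covariances that differ by at most $\eta$ in each entry. Then*

$$|\mathbb Ef_h(x+\xi)-\mathbb Ef_h(x+\xi')|\le C(\eta/h+1/h^2).$$

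*(ii) For a set $B$ of $b\ge1$ items, $|\mathbb Ef(\xi(B))-\mathbb Ef(\Sigma(B)^{1/2}g)|\le Cb^{1/3}$.*

*Proof.* Differentiating the Gaussian kernel bounds the second and third derivatives of $f_h$ by $C/h$ and $C/h^2$. Taylor's formula gives (i). For (ii), replace the $b$ summands one at a time by Gaussian vectors with the same covariances. Since $|f-f_h|\le Ch$, the total error is at most $C(h+b/h^2)$. Take $h=b^{1/3}$. ∎

## References

Arlotto, A. and Gurvich, I. (2019), 'Uniformly bounded regret in the multisecretary problem', *Stochastic Systems* **9**(3), 231–260.

Aumann, R. J. and Hart, S. (1986), 'Bi-convexity and bi-martingales', *Israel Journal of Mathematics* **54**, 159–180.

Balseiro, S. R. and Brown, D. B. (2016), Approximations to stochastic dynamic programs via information relaxation duality. Working paper. Revised version in *Operations Research* **67**(2), 2019.

Barak, Z. and Talgam-Cohen, I. (2026), Stochastic knapsack: Semi-adaptivity gaps and improved approximation. arXiv:2602.24042.

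Bhalgat, A., Goel, A. and Khanna, S. (2011), Improved approximation results for stochastic knapsack problems, *in* 'Proceedings of SODA'.

Brown, D. B., Smith, J. E. and Sun, P. (2010), 'Information relaxations and duality in stochastic dynamic programs', *Operations Research* **58**(4), 785–801.

Bumpensanti, P. and Wang, H. (2020), 'A re-solving heuristic with uniformly bounded loss for network revenue management', *Management Science* **66**(7).

Condon, A., Feigenbaum, J., Lund, C. and Shor, P. (1997), 'Random debaters and the hardness of approximating stochastic functions', *SIAM Journal on Computing* **26**(2), 369–400.

Dean, B. C., Goemans, M. X. and Vondrák, J. (2005), Adaptivity and approximation for stochastic packing problems, *in* 'Proceedings of SODA'.

Dean, B. C., Goemans, M. X. and Vondrák, J. (2008), 'Approximating the stochastic knapsack problem: The benefit of adaptivity', *Mathematics of Operations Research* **33**(4), 945–964.

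Fu, H., Li, J. and Xu, P. (2018), A PTAS for a class of stochastic dynamic programs, *in* 'Proceedings of ICALP'.

Krylov, N. V. (2000), 'On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients', *Probability Theory and Related Fields* **117**, 1–16.

Li, J. and Yuan, W. (2013), Stochastic combinatorial optimization via Poisson approximation, *in* 'Proceedings of STOC'.

Ma, W. (2018), 'Improvements and generalizations of stochastic knapsack and Markovian bandits approximation algorithms', *Mathematics of Operations Research* **43**(3).

Moseley, B., Pruhs, K., Uetz, M. and Zhou, R. (2026), Minimizing completion times of stochastic jobs on parallel machines is hard. arXiv:2601.17425.

Papadimitriou, C., Pollner, T., Saberi, A. and Wajc, D. (2021), Online stochastic max-weight bipartite matching: Beyond prophet inequalities. arXiv:2102.10261.

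Papadimitriou, C. H. and Tsitsiklis, J. N. (1999), 'The complexity of optimal queuing network control', *Mathematics of Operations Research* **24**(2), 293–305.

Vera, A., Banerjee, S. and Gurvich, I. (2021), 'Online allocation and pricing: Constant regret via Bellman inequalities', *Operations Research* **69**(3).

Yan, C., Wang, W. and Ying, L. (2025), Achieving $\tilde O(1/N)$ optimality gap in restless bandits through Gaussian approximation. Preprint.

Zhang, J. (2026), Online resource allocation with continuous random consumption: Regret under degeneracy. arXiv:2607.02196.
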